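# PGV: Privacy-Preserving Adaptive Ranking at Optimal Cost for Multi-Armed-Bandit Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many workers are needed to rank $K$ arms into $L$ quality classes of width $\alpha$ under $\epsilon$-differential privacy. The PPAR algorithm of Chen et al. costs $O(K\ln(K/\delta)/\Delta^2)$, where $\Delta$ is the least gap and $\delta$ an error parameter, provided that $\epsilon$ is not too small. We give an algorithm, Private Guess-and-Verify (PGV), that works for every $\epsilon$. Its cost has no dependence on $K$ in the $\Delta^{-2}$ term and only a polylogarithmic one in the privacy term, and we prove a matching minimax lower bound. We also bound the optimal cost of each individual instance by an explicit formula. For Bernoulli instances away from 0 and 1, the formula is exact up to constant factors when $\delta\le1/L$ and a shape parameter $\rho\le1+\log_2K$ is bounded. Examples show that neither condition can be dropped. For full ranking, we determine the cost of each such instance up to constants at every $\epsilon$ and every $\delta\le1/10$.**

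***Index Terms*—Adaptive ranking, multi-armed bandits, crowdsourcing, differential privacy, instance optimality**

## I. Introduction

A crowdsourcing platform that grades courses or films pays for every score, and every score may reveal something about the worker who gave it. A complete order of the items is rarely needed. It is often enough to put all items within $\alpha$ of the best one in a first class, and to repeat this on the rest.

Chen et al. [1] introduced this *adaptive ranking* problem under differential privacy. Their Theorem 5.1 and its proof bound the cost of their algorithm PPAR by $72K\ln(4K/\delta)/\Delta^2$, where $\Delta$ is the least gap among the qualities and the class boundaries. The success probability is $(1-\delta)^{Rr}$, where $Rr$ bounds the number of iterations, and $\epsilon$ must exceed a threshold. Their only lower bound is $\Omega(K)$. This leaves open the true worst-case cost, the price of strong privacy, and the cost of a given instance.

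Our contributions are as follows.

- **Minimax cost (Theorem 5.4).** For every $\epsilon>0$, given $\Delta$, PGV errs with probability at most $\delta$ and has expected cost of order at most
$$\frac{L\ln(L/\delta)}{\Delta^2}+\frac{L\ln(eK/L)\ln(K/\delta)}{\epsilon\Delta}.\tag{1}$$
A lower bound matches both terms. If $\Delta$ is unknown, the upper bound holds with $\delta/\ln(e^2/\Delta)$ in place of $\delta$. For fixed $\alpha>0$, $\epsilon$, $\delta$ and $\Delta\asymp1/K$, the cost falls from $K^3\ln K$ to $K^2$.
- **Cost of each instance (Theorem 5.5).** The optimal cost of a Bernoulli instance away from 0 and 1 lies, up to universal constants, between $\Psi_\delta/\rho$ and $\Psi_\delta+H\ln L$. These quantities are explicit, and $H\ln(1/\delta)\lesssim\Psi_\delta$. Both ends are attained. On every such instance, PGV is within a universal factor of the optimum as $\delta\to0$, without prior knowledge.

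Taking $\alpha=0$ gives the full ranking problem, where our instance-wise bounds match with no condition on $\rho$ or $L$ (Corollary 5.1).

Sec. II reviews related work and Sec. III defines the problem. Sec. IV gives the algorithms and Sec. V their analysis. Sec. VI presents the examples, and Sec. VII concludes.

## II. Related Work

Coarse ranking [2] prescribes the class sizes, whereas our boundaries depend on the unknown qualities. Finding the first class alone is the all-good-arms problem of Mason et al. [3]. They showed that searching for the best arm can dominate the cost at moderate confidence. Al Marjani et al. [4] found its asymptotic complexity and a search lower bound that decays as the inverse cube of the number of near-best arms. These works have no privacy constraint.

Our instance-wise benchmark is that of Chen and Li [5]. Their gap-entropy conjecture for non-private Gaussian best arm identification was proved by Aronow et al. [6] and Yao et al. [7]. Lemma 5.10 uses the two-arm change of instance and the counting of scales from [6], [7]. It extends them to private algorithms and to arms that are examined only with small probability. Our weighted tests are of the kind used in [6]. Lemma 5.11 is a private version of a top-$k$ bound of Chen et al. [8] and follows their pigeonhole argument. Changing only an initial segment of an arm's rewards is an idea of Simchowitz et al. [9].

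Private best arm identification was studied in [10]–[12]. Jourdan and Azize [12] match their lower bound within a factor below 8 as $\delta\to0$. We use disjoint noisy batches as in [10], and we combine coupling with likelihood ratios as in [12]. We also borrow guessing followed by verification [13], sampling the less certain of two arms [14], interleaved trials [15], median elimination [16], and subsampling of arms [17]. We know of no earlier nontrivial lower bound for adaptive ranking.

## III. System Model and Problem

### A. System Overview

As in [1], a trusted program averages the scores and adds noise. An untrusted party sees only the noisy averages, assigns items to workers, and outputs the ranking.

### B. Model

An instance $\nu$ has $K\ge2$ arms. Arm $i$ gives independent rewards in $[0,1]$ with mean $\beta_i$, its *quality*. Each pull uses a new worker and costs one unit. Let $N_i$ be the number of pulls of arm $i$, and let $T=\sum_iN_i$. Throughout, $\alpha\in[0,1]$, $\epsilon>0$ and $0<\delta\le1/10$. The symbols $O,\lesssim,\gtrsim,\asymp$ hide universal constants.

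### C. Multi-Armed Bandit Adaptive Ranking Problem

*Definition 3.1 ($\alpha$-ranking):* For $l=1,2,\dots$, let $m_l$ be the largest quality of an unranked arm. Let $C_l$ be the set of unranked arms of quality at least $m_l-\alpha$. The result is the ranking $(C_1,\dots,C_L)$.

An ordered partition into nonempty classes is the ranking if and only if:

(i) qualities within a class differ by at most $\alpha$;

(ii) each class but the last has a *witness*, an arm that exceeds every arm of the next class by more than $\alpha$.

For sufficiency, note that the witnesses have decreasing qualities, so each exceeds all later arms by more than $\alpha$.

Let $u_l$ be the least quality in $C_l$. Put $a_l=\alpha-(m_l-u_l)$ if $|C_l|\ge2$, and $a_l=\infty$ otherwise. Put $b_l=m_l-\alpha-m_{l+1}$ and $b_0=b_L=\infty$. An instance is

- *regular* if all $a_l>0$;
- *$\Delta$-separated* if all $a_l$, all $b_l$ and all pairwise quality differences are at least $\Delta$, as in the analysis of [1];
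- *interior* if it is regular and Bernoulli, with $m_L-\alpha\ge1/8$ and $u_1+\alpha\le7/8$.

For $\alpha\le1/8$, every regular Bernoulli instance with qualities in $[1/4,3/4]$ is interior. Interiority is needed only for lower bounds.

*Definition 3.2 (Differential Privacy):* The *transcript* is the sequence of assigned arms together with the output. An algorithm is $\epsilon$-private if changing one worker's rewards changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

This is the notion used in [11], [12]. It implies [1, Definition 3.2], which concerns the output only.

*Definition 3.3 (Optimal Cost):* An algorithm is *admissible* if it is $\epsilon$-private, outputs a wrong ranking with probability at most $\delta$ on every instance, and stops almost surely on every regular instance. Let $\mathcal L(\nu)$ be the infimum, over admissible algorithms, of $\mathbb ET$ averaged over all relabelings of $\nu$.

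### D. Complexity Measures

Let $c(x)=x^{-2}+(\epsilon x)^{-1}$, with $c(\infty)=0$ and $c(0)=\infty$. We often use
$$v\,c(x)\le c(x/v)\le v^2c(x)\qquad(v\ge1).\tag{2}$$
For $i\in C_l$ define
$$\Delta_i=\min\{a_l+\beta_i-u_l,\ a_l+m_l-\beta_i,\ b_{l-1}+m_l-\beta_i\},\qquad\Gamma_i=\min\{\Delta_i,\ b_l+m_l-\beta_i\}.$$
Let $H=\sum_ic(\Delta_i)$, and let $\Gamma_{(1)}\le\dots\le\Gamma_{(K)}$ be the sorted $\Gamma_i$. The definitions give
$$\Delta_i\le\alpha-|\beta_i-\beta_j|\ \text{ if $i\ne j$ share a class},\qquad\Delta_i\le m_l-\alpha-\beta_i\ \text{ if $i$ is ranked after }C_l.\tag{3}$$

The *level* $r(x)$ of $x\in(0,1]$ is the integer $r\ge0$ with $2^{-r}\le x<2^{1-r}$. For a set $S$ of arms, a quality $z$ and $x\in(0,1]$, put $x_i=\max\{x,|\beta_i-z|\}$ and
$$V_\delta(S,z,x)=\min_p\sum_{i\in S}c(x_i)\ln\frac1{\delta\,p_{r(x_i)}},\qquad G=V_{1/e}.\tag{4}$$
The minimum is over weights $p_r\ge0$ with sum at most 1. The minimizer gives each level its share of $\sum_ic(x_i)$. So $V_\delta$ is this sum multiplied by $\ln(1/\delta)+\mathrm{Ent}(p)$, where $\mathrm{Ent}$ is the Shannon entropy. Raising $x$ lowers the costs and merges levels, so $V_\delta$ is nonincreasing in $x$.

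Let $D_{i,k}$ be the distance from $\beta_i$ to the $k$-th nearest quality outside the class of $i$. Put $\chi_i=\max_kc(D_{i,k})\ln(1+k)$, or $\chi_i=0$ if $L=1$.

For $l<L$, let $z_{l,1}\ge\dots\ge z_{l,w_l}$ be the qualities of the witnesses in $C_l$. Their *margins* are $y_{l,k}=z_{l,k}-\alpha-m_{l+1}\in(0,b_l]$. Define
$$\begin{aligned}\Psi_\delta={}&\sum_i\chi_i+\sum_{l:|C_l|\ge2}\big[V_\delta(C_l,m_l,a_l)+V_\delta(C_l,u_l,a_l)\big]\\&+\sum_{l<L}\min_{k\le w_l}\Big[V_\delta(C_{l+1},m_{l+1},y_{l,k})+\frac1kG(C_l,z_{l,k},y_{l,k})\Big].\end{aligned}\tag{5}$$
The three sums pay for telling the classes apart, checking (i), and checking (ii). For any choice of the indices $k$, the $V_\delta$ terms add up to at least $H\ln(1/\delta)$.

Finally, a *band* is an interval of indices $k$ on which either $k$ or $y_{l,k}$ varies by a factor of at most 2. Let $\rho\ge1$ be the least integer such that every $\{1,\dots,w_l\}$ splits into at most $\rho$ bands. We always have $\rho\le1+\log_2K$. If the witnesses of each class are evenly spaced, then $\rho\le2$.

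## IV. Algorithm

A *release* of size $t$ pulls an arm $t$ times and publishes the average plus $\mathrm{Lap}(1/(\epsilon t))$ noise. Rewards are used in no other way. We write $\mathrm{Est}(i,x,\gamma)$ for a release of size $\lceil2c(x)\ln(3/\gamma)\rceil$ on arm $i$. It is *accurate* if it differs from $\beta_i$ by less than $x$.

Both of our algorithms are built from a *trial*, which has an error parameter $\gamma$ and may never stop. The *scheduler* runs independent trials $s=1,2,\dots$ with $\gamma=\delta2^{-s}$. It gives the workers numbered $2^{s-1}(2n-1)$, $n\ge1$, to trial $s$, and returns the first output.

PGV accepts a scale hint $\sigma\in(0,1]$, with default value 1. The hint affects only the cost. Put $\phi_r=\frac14(1+|r+\log_2\sigma|)^{-2}$, so that $\sum_r\phi_r\le1$.

Each arm has an interval $[\underline X_i,\overline X_i]$ of radius $\eta_i$, initially 1 and centered at $1/2$. To *refine* arm $i$ with parameter $\gamma'$, halve its radius, to $2^{-r}$ say, and recenter the interval at $\mathrm{Est}(i,2^{-r},\gamma'\phi_r/(2k^2))$. Here $k$ counts the refinements to radius $2^{-r}$ so far, over all arms and including this one.

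**Algorithm 1: A trial of PGV**

1. **Guess** (with $\gamma'=1/10$). For $l=1,2,\dots$, while unranked arms remain:
   - The *rival* of an unranked arm $i$ is the other unranked arm $j$ with the largest $\overline X_j$. Ties are broken by index.
   - With the current intervals, $i$ is *in* if it has no rival or $\overline X_j-\underline X_i\le\alpha$. It is *out* if $\underline X_j-\overline X_i>\alpha+2\eta_j$.
   - While some arm is neither, refine whichever of it and its rival has the larger radius.
   - Let $j_l$ be the unranked arm with the largest $\overline X_j$. Let $\hat C_l$ be the set of arms that are in. It contains $j_l$, which cannot be out.
2. **Verify** (with $\gamma'=\gamma$). Reset all intervals and counters. Require $\overline X_j-\underline X_i\le\alpha$ for distinct $i,j\in\hat C_l$, and $\underline X_{j_l}-\overline X_i>\alpha$ for $i\in\hat C_{l+1}$. While some requirement fails, refine whichever of its two arms has the larger radius.
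3. Output $(\hat C_1,\hat C_2,\dots)$.

PGV is the scheduler applied to Algorithm 1.

Our second algorithm, Private Locate-and-Verify (PLV), serves to bound $\mathcal L(\nu)$. It is tuned to the multiset of qualities of a target $\nu$, but is correct on all instances. The parameters below are those of the target, and $k_l$ attains the minimum in (5).

*Tests.* Given weights $p$, let $\tilde p_r=\frac13\sum_sp_s2^{-|r-s|}$. To *test* that arm $i$ has quality below $\theta$, with error $\gamma$, draw $X=\mathrm{Est}(i,2^{-r-2},\gamma\tilde p_r)$ for $r=0,1,\dots$. The test succeeds as soon as $X+2^{-r-2}\le\theta$. Testing for quality above $\theta$ is symmetric. The weights *of* a triple $(S,z,x)$ are the minimizer in (4).

*Budgets.* For $l<L$ let $d_l=u_l-m_{l+1}$. Call the triples $(C_l,u_l,d_l)$ and $(C_{l+1},m_{l+1},d_l)$ *sides*. For a large universal constant $A$, set
$$t_i=A\Big[\chi_i+\sum_{\text{sides containing }i}c(x_i)\ln\frac{eL}{p_{r(x_i)}}\Big],$$
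where $x_i$ and $p$ belong to the side in question.

**Algorithm 2: A trial of PLV**

1. **Locate.** If $L=1$, put all arms in $\hat C_1$. Otherwise, for each arm draw releases $X$ of sizes $t=1,2,4,\dots$ until some target index $i$ has $t_i\le t$ and $|X-\beta_i|<D_{i,1}/2$. Put the arm in $\hat C_l$, where $i\in C_l$. If in the end some $|\hat C_l|\ne|C_l|$, never stop.
2. **Check widths.** If $|C_l|\ge2$, test with error $\gamma$ that each arm of $\hat C_l$ is below $m_l+a_l/2$ and above $u_l-a_l/2$. Use the weights of $(C_l,m_l,a_l)$ and $(C_l,u_l,a_l)$, respectively.
3. **Check boundaries.** For $l<L$ write $k=k_l$, $z=z_{l,k}$ and $y=y_{l,k}$. Test with error $\gamma$ that each arm of $\hat C_{l+1}$ is below $m_{l+1}+y/2$, using the weights of $(C_{l+1},m_{l+1},y)$. Then run Algorithm 3.
4. When all of these have succeeded, output $(\hat C_1,\dots,\hat C_L)$.

**Algorithm 3: Witness search**

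Let $p$ be the average of the weights of $(C_l,z,y)$ and the unit mass at $r(y)$. For attempts $n=1,2,\dots$:

1. Draw $\lceil3|\hat C_l|/k\rceil$ candidates uniformly from $\hat C_l$, with replacement.
2. Test that each is below $z$, with weights $p$ and error $1/10$, giving up after level $r(y)$. Drop those whose test succeeds.
3. In rounds $v=1,2,\dots$, while two or more candidates remain, apply $\mathrm{Est}(\cdot,y(3/4)^v/24,2^{-v}/30)$ to each. Keep the better half, rounded up.
4. If a candidate $i$ remains and $\mathrm{Est}(i,y/8,\gamma2^{-n})>z-3y/8$, succeed.

PLV alternates workers between PGV and the scheduler for Algorithm 2, each run with $\delta/2$. It returns the first output.

## V. Algorithm Analysis

We first bound the error and cost of the two algorithms and prove their privacy. We then prove the lower bounds and compare the two.

### A. Adaptive Ranking Analysis

*Lemma 5.1:* A release $X$ of size $t$ on arm $i$ satisfies $\mathbb P(|X-\beta_i|\ge x)\le3e^{-t/(2c(x))}$. Hence $\mathrm{Est}(i,x,\gamma)$ is accurate with probability at least $1-\gamma$.

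*Proof.* Apply Hoeffding's inequality and the Laplace tail, each at $x/2$. This gives $2e^{-tx^2/2}+e^{-\epsilon tx/2}$, and $1/c(x)\le\min\{x^2,\epsilon x\}$. □

*Lemma 5.2:* Suppose that a trial outputs a wrong ranking with probability at most $\gamma$ on every instance. Then the scheduler errs with probability at most $\delta$. If on $\nu$ each trial $s$ stops within $sB$ pulls with probability at least $3/4$, then $\mathbb ET\le8B$ on $\nu$.

*Proof.* The errors sum to $\delta$. Trial $s$ receives its $n$-th worker by time $2^sn$. Conditioning on the first trial that meets its bound gives $\mathbb ET\le\sum_s4^{1-s}2^ssB=8B$. □

*Lemma 5.3:* Suppose that all estimates in Guess are accurate. Then $\hat C_l=C_l$ for every completed class, and
$$\beta_{j_l}-\beta_i-\alpha\ge\tfrac12(m_l-\alpha-\beta_i)\qquad(i\in C_{l+1}).\tag{6}$$
Moreover, an arm $i$ of radius $\eta$ is refined only if $\Gamma_i\le10\eta$.

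*Proof.* We use induction on $l$. An arm that is in lies within $\alpha$ of $m_l$, and an arm that is out does not. So $\hat C_l=C_l$. At the end of step $l$, each $i\in C_{l+1}$ is out with rival $j=j_l$. Also $m_l\le\overline X_j\le\beta_j+2\eta_j$. Hence $\beta_j-\beta_i-\alpha>2\eta_j\ge m_l-\beta_j$, which rearranges to (6).

Now let $i$ be neither in nor out, with rival $j$, and let $\eta=\max\{\eta_i,\eta_j\}$. Then
$$\alpha-4\eta\le\beta_j-\beta_i\le\alpha+6\eta.$$
We apply (3) in three cases.

*Case 1: $i,j\in C_l$.* Then $\Delta_i,\Delta_j\le4\eta$.

*Case 2: $i\in C_l$ and $j\notin C_l$.* Then $m_l-\alpha-\beta_j\le\beta_i-\beta_j\le4\eta-\alpha$. So $\Delta_j\le4\eta$ and $\Gamma_i\le b_l+\alpha\le4\eta$.

*Case 3: $i\notin C_l$.* Then $m_l\le\overline X_j\le\beta_j+2\eta$, so $\Delta_i,b_l\le m_l-\alpha-\beta_i\le8\eta$. If $j\in C_l$, then $\Gamma_j\le b_l+2\eta\le10\eta$. Otherwise $\Delta_j\le2\eta$. □

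*Theorem 5.1:* PGV errs with probability at most $\delta$. Let $\Lambda(x)=2+|\ln(x/\sigma)|$. On every regular instance,
$$\mathbb ET\lesssim H\ln\frac1\delta+\sum_{k=1}^Kc(\Gamma_{(k)})\ln\big(k\Lambda(\Gamma_{(k)})\big).\tag{7}$$

*Proof.* By a union bound over $(r,k)$, all estimates of a stage are accurate with probability at least $1-\gamma'$. When those of Verify are accurate, it stops only if (i) and (ii) hold. So a trial errs with probability at most $\gamma$.

With probability at least $3/4$ both stages are accurate. Assume this. The $k$-th refinement to radius $2^{-r}$ costs $O(c(2^{-r})\ln(k\Lambda(2^{-r})/\gamma'))$. In Guess it occurs only if $\Gamma_{(k)}\le20\cdot2^{-r}$, by Lemma 5.3. From one level to the next, $c(2^{-r})$ at least doubles and $\ln\Lambda$ changes by $O(1)$. Summing over $r$ bounds the cost of Guess by a constant times the sum in (7).

In Verify, a failing requirement has true slack at most $4\eta$, where $\eta$ is the larger radius. Put $\Delta'_i=\min\{\Delta_i,b_l\}$ if $i=j_l$, and $\Delta'_i=\Delta_i$ otherwise. By (3) and (6), arm $i$ is refined only if $\Delta_i'\le8\eta_i$.

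The best arm of $C_{l+1}$ has $\Delta_i\le b_l$, so $\sum_ic(\Delta_i')\le2H$. Also (6) gives $m_l-\beta_{j_l}\le b_l/2$, so $\Gamma_i\le\frac32\Delta_i'$. Thus the $\ln(1/\gamma)$ part of the cost of Verify is $O(H\ln(1/\gamma))$, and the rest is bounded as in Guess. Lemma 5.2 completes the proof. □

We turn to PLV.

*Lemma 5.4:* Let $\gamma\le1/10$ and $x\in(0,1]$. A test of a false statement succeeds with probability at most $\gamma$. Levels $0,\dots,r(x)$ of a test cost $O(c(x)\ln(1/(\gamma p_{r(x)})))$. If the statement holds with slack at least $x/2$, the whole test has expected cost of this order.

*Proof.* A false success needs an inaccurate estimate, and $\sum_r\tilde p_r\le1$. Level $r$ costs
$$O\Big(c(2^{-r})\Big[\ln\frac1{\gamma p_{r(x)}}+|r-r(x)|\Big]\Big),$$
which sums geometrically over $r\le r(x)$. With slack $x/2$, any accurate estimate at a level $r\ge r(x)$ ends the test. So level $r(x)+n$ is reached with probability at most $10^{-n}$, while $c$ has grown by a factor of at most $4^n$. □

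*Lemma 5.5:* If no arm of $\hat C_l$ has quality above $z-y/2$, Algorithm 3 succeeds with probability at most $\gamma$. On the target with $\hat C_l=C_l$, its expected cost is $O(G(C_l,z,y)/k+c(y)\ln(1/\gamma))$.

*Proof.* In the first case, success needs an inaccurate estimate in step 4. These have total probability at most $\gamma$.

On the target, at least $k$ arms of $C_l$ have quality at least $z$. Some such candidate survives step 2 with probability at least $1-e^{-2.7}>0.9$.

In round $v$ of step 3, except with probability $2^{-v}/10$, the best candidate's estimate is accurate and, by Markov's inequality, fewer than half of the estimates are inaccurate. Then some accurately estimated candidate is kept, so the best remaining quality drops by at most $2y(3/4)^v/24$. These drops total at most $y/4$. Hence an attempt succeeds with probability at least $0.7$.

By Lemma 5.4, step 2 has expected cost $O(c(x_i)\ln(e/p_{r(x_i)}))$ for a candidate with $\beta_i\le z-y$. It costs $O(c(y))$ for any candidate, since $p_{r(y)}\ge1/2$. Fewer than $k$ arms lie above $z$. Averaging over the candidates, step 2 costs $O(G(C_l,z,y)/k+c(y))$ in expectation.

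Step 3 costs $O(c(y)\sum_vv(8/9)^v)=O(c(y))$ per survivor, and each survivor already cost at least $c(y)$ in step 2. Step 4 costs $O(c(y)(n+\ln(1/\gamma)))$. Attempt $n$ is reached with probability at most $0.3^{n-1}$, and the bound follows. □

*Lemma 5.6:* On any relabeling of the target, Locate finds the ranking with probability at least $0.98$. Its expected cost is $O(\Psi_\delta+H\ln L)$.

*Proof.* Let $L\ge2$, and identify the arms with their target indices. Since $t_j\ge Ac(D_{j,1})\ln2$, each release of size $t\ge t_j$ stops arm $j$ with probability at least $0.9$. The expected cost is therefore $O(\sum_jt_j)$.

We have $d_l\ge b_l\ge y_{l,k}$, and $d_l\ge a_l$ if $|C_l|\ge2$. So for each side, $G$ is at most the corresponding $V_\delta$ term of (5), and $\Delta_i\le2x_i$. The only exception is a singleton side $(C_l,u_l,d_l)$, whose single cost $c(d_l)$ also occurs in the opposite side. Thus $\sum_jt_j\lesssim\Psi_\delta+H\ln L$.

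Suppose that arm $j$ is placed through an index $i$ of another class. Then $i$ lies in a side $(S,z,d)$ with $z$ between $\beta_i$ and $\beta_j$ and with $|z-\beta_j|\ge d$. Let $r=r(x_i)$. Let $i'$ have the least budget among the level-$r$ members of this side, and put $D=|\beta_{i'}-\beta_j|$. Then
$$x_{i'}\le D\le2x_i+|z-\beta_j|\le3|\beta_i-\beta_j|.$$
So a release on $j$ of size at least $t_{i'}$ erred by at least $|\beta_i-\beta_j|/2\ge D/6$.

If $j$ is the $k$-th nearest outsider of $i'$, then $t_{i'}\ge Ac(D)\ln((1+k)eL/p_r)$. Sum Lemma 5.1 over the doubling sizes. For large $A$, the error has probability at most
$$6e^{-t_{i'}/(72c(D))}\le\frac{p_r}{100L(1+k)^2}.$$
The sum over $k$, $r$ and the $2(L-1)$ sides is at most $0.02$. □

*Theorem 5.2:* For a regular target, PLV errs with probability at most $\delta$ on every instance and stops almost surely on regular instances. On every relabeling of the target, $\mathbb ET\lesssim\Psi_\delta+H\ln L$.

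*Proof.* Condition on the partition found by Locate. The tested statements, together with "$\hat C_l$ has an arm above $z-y/2$" for each $l<L$, imply (i) and (ii). If the partition is wrong, fix one false statement. Its check succeeds with probability at most $\gamma$.

On the target, every statement tested in Algorithm 2 has slack at least $x_i/2$ once Locate is right. By Lemmas 5.4–5.6 and Markov's inequality, trial $s$ stops within $s\cdot O(\Psi_\delta+H\ln L)$ pulls with probability at least $3/4$. Now apply Lemma 5.2. Alternating with PGV changes the cost by a constant factor and ensures stopping. □

### B. Privacy Preserving

*Theorem 5.3:* PGV and PLV are $\epsilon$-private.

*Proof.* Fix the internal coins and the values of the releases up to a given time. These determine the transcript and the batch of every worker. The joint density of the releases is a product of Laplace densities. One worker affects at most one factor, moving its center by at most $1/t$, while its scale is $1/(\epsilon t)$. So the density changes by a factor of at most $e^\epsilon$. Integrating gives the claim at every finite time, and hence for the whole transcript. □

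### C. Lower Bounds

Fix an interior instance and an admissible algorithm of finite expected cost. Relabeling the arms at random preserves admissibility and makes the cost equal to its average over relabelings. So we assume that the algorithm is symmetric. Write
$$n_i=\mathbb EN_i,\qquad q_i(t)=\mathbb P(N_i>t),\qquad M_i(t)=\mathbb E\min\{N_i,t\}=\int_0^tq_i,\qquad f_i(t)=\frac{M_i(t)}t.$$
The function $f_i$ is nonincreasing and at least $q_i$. We set $f_i(\infty)=0$.

An *environment* gives the $n$-th pull of arm $i$ an independent Bernoulli reward of mean $\mu_{i,n}\in[1/16,15/16]$.

*Lemma 5.7:* Let $P,Q$ be the transcript laws in environments $\mu,\mu'$, and let
$$I=\mathbb E_P\sum_i\sum_{n\le N_i}\frac1{c(|\mu_{i,n}-\mu'_{i,n}|)}.$$
For every event $E$ and every $\lambda\ge1$, we have $P(E)\le e^\lambda Q(E)+B_0I/\lambda$, where $B_0=364$.

*Proof.* By approximation under $P+Q$, it suffices to treat a fixed finite number of steps. Call a pull with mean difference $d$ *small* if $d\le\epsilon$, and *large* otherwise. Then $d^2\le2/c(d)$ for small pulls and $\epsilon d\le2/c(d)$ for large ones.

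Run the algorithm in $\mu$. With each reward $Y_t$, draw a shadow reward $Y'_t$. For a small pull let $Y'_t=Y_t$. For a large pull let $Y'_t$ have its $\mu'$ law, maximally coupled with $Y_t$. Let $D$ count the disagreements, and let $Z$ be the log-likelihood ratio of $\mu$ to $\mu'$ over the small pulls.

Then $\mathbb E[\epsilon D]\le2I$ and $\mathbb Ee^{-Z}=1$. The Bernoulli divergence is at most $18d^2$ here, so $\mathbb EZ\le36I$. The function $z-1+e^{-z}$ is nonnegative, and it is at least $z/5$ for $z\ge1/2$. By Markov's inequality,
$$\mathbb P(\epsilon D>\lambda/2\text{ or }Z>\lambda/2)\le364I/\lambda.$$

Let $\pi(h|Y)$ be the probability of transcript $h$ when the returned rewards are $Y$. The probability of $(h,Y,Y')$ is $\pi(h|Y)$ times the product of the probabilities of the pairs $(Y_t,Y'_t)$. Privacy gives $\pi(h|Y)\le e^{\epsilon D}\pi(h|Y')$.

Replace $\pi(h|Y)$ by $\pi(h|Y')$, and give each small reward its $\mu'$ probability. Outside the event above, the old weight is at most $e^\lambda$ times the new one. The new weights sum over $Y,Y'$ to $Q(h)$. □

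Put $\lambda_0=\ln(1/(2\delta))\ge1$ and $\kappa=0.2/(1+B_0)$.

*Lemma 5.8:* Suppose that moving each quality $\beta_i$ a distance $d_i$, within $[1/16,15/16]$, changes the ranking. Then $F:=\sum_if_i(\lambda_0c(d_i))\ge2\kappa$.

*Proof.* Let $Q$ move only the first $\lfloor\lambda_0c(d_i)\rfloor$ pulls of each arm, so that $I\le\lambda_0F$. Let $E$ be the event that the original ranking is output and no arm exceeds this number of pulls. Then $P(E)\ge0.9-F$. Also $Q(E)\le\delta$, because $E$ has the same probability in the fully moved instance. Lemma 5.7 gives $0.9-F\le1/2+B_0F$. □

*Lemma 5.9:* Let $d=|\beta_i-\beta_j|$. For $s>0$ and $\lambda\ge1$,
$$q_j(s)\le(1+e^\lambda)q_i(s)+\frac{B_0(M_i(s)+M_j(s))}{\lambda c(d)}.\tag{8}$$
If $t\le4c(d)$, then $M_j(t)\le B_1M_i(t)$ and $M'_i(t)\le B_1M_i(t)$. Here $B_1=3+2e^{8B_0}$, and the prime refers to the instance with arm $i$ moved to $\beta_j$.

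*Proof.* We may assume $i\ne j$. Let $E$ be the event that $j$ exceeds $s$ pulls before $i$ does. Then $q_j(s)\le P(E)+q_i(s)$. Let $Q$ exchange the means of the first $\lfloor s\rfloor$ pulls of the two arms. Their later rewards do not affect $E$, so symmetry gives $Q(E)\le q_i(s)$. Lemma 5.7 yields (8).

Take $\lambda=8B_0$ and integrate over $s\le t$. The error term is at most $(M_i(t)+M_j(t))/2$, which gives the bound on $M_j$. In the same way, Lemma 5.7 gives $q'_i(s)\le e^\lambda q_i(s)+B_0M'_i(s)/(\lambda c(d))$, and integration gives the bound on $M'_i$. □

The next lemma says that an arm cannot be sampled heavily, even with small probability, without paying in proportion to find it.

*Lemma 5.10:* For every arm $j$, set $S$ and $x\in(0,1]$,
$$\sum_{i\in S}n_i\gtrsim f_j(c(x))\,G(S,\beta_j,x).$$

*Proof.* Write $c_r=c(2^{-r})$, $R=r(x)$ and $W=f_j(c_R)\ge f_j(c(x))/4$. We may assume $W>0$. For each level $r\le R$ occurring in $S$, let $\ell_r$ be the least value of $n_i/(Wc_r)$ over its arms. These arms are within $2^{1-r}$ of $\beta_j$, so Lemma 5.9 gives
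$$Wc_r\le M_j(c_r)\le B_1\ell_rWc_r.\tag{9}$$
In particular $\ell_r\ge1/B_1$. We claim that for $v\ge1$, at most $e^{O(v)}$ levels have $\ell_r\le v$.

Let $B\ge20$ be a large universal constant. Among these levels keep every $\lceil\log_2(Bv)\rceil$-th one, starting with the first. This gives levels $r_0<\dots<r_n$ with minimizing arms $i_0,\dots,i_n$. The numbers $s_k=c_{r_k}$ satisfy $s_k\ge Bvs_{k-1}$.

Fix $k\ge1$. By (9) and Lemma 5.9,
$$M_j(s_{k-1})\le B_1Ws_k/B,\qquad M_{i_k}(s_{k-1})\le B_1^2Ws_k/B.$$
Since $Wc_R\le M_j(s_{k-1})+c_Rq_j(s_{k-1})$, we get $q_j(s_{k-1})\ge W/2$. For large $B$, inequality (8) with $\lambda=1$ then gives $q_{i_k}(s_{k-1})\ge W/10$. Markov's inequality gives $q_{i_k}(20vs_k)\le W/20$. Hence
$$\mathbb P(N_{i_k}\in J_k)\ge W/20,\qquad J_k=(s_{k-1},20vs_k].$$

Now move $i_k$ to $\beta_j$ and $i_0$ to $\beta_{i_k}$. This change has $I\le4vW+16vW$. Up to exchanging the labels $i_0$ and $i_k$, it produces the instance $\nu'$ in which only $i_0$ is moved, to $\beta_j$. The instance $\nu'$ does not depend on $k$. Lemma 5.7 with $\lambda=800B_0v$, together with symmetry, gives
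$$\mathbb P_{\nu'}(N_{i_0}\in J_k)\ge e^{-\lambda}W/40.$$
No point lies in three of the $J_k$. By Lemma 5.9,
$$ne^{-\lambda}W/40\le2q'_{i_0}(s_0)\le2M'_{i_0}(s_0)/s_0\le2B_1vW.$$
So $n\le80B_1ve^\lambda$, which proves the claim.

The claim and $\ell_r\ge1/B_1$ show that the $m$-th smallest $\ell_r$ is $\gtrsim\ln(2em^2)$. Give that level the weight $1/(2m^2)$ in (4). Then
$$G(S,\beta_j,x)\lesssim\sum_{i\in S}c_{r(x_i)}\ell_{r(x_i)}\le\frac1W\sum_{i\in S}n_i.\qquad\square$$

*Lemma 5.11:* Every arm has $n_i\gtrsim\chi_i$.

*Proof.* Let $i\in C_l$ and $D=D_{i,k}$. Moving $i$ onto the quality of an outsider changes the ranking, so $n_i\gtrsim c(D)$ by Lemma 5.8. This settles $k<25$.

Otherwise let $m=\lfloor\sqrt k\rfloor$. Some set $J$ of $m$ outsiders, all within $D$ of $\beta_i$, lies in an interval of length $2D/m$. Put $t=20n_i$. In $Q$, give the first $\lfloor t\rfloor$ pulls of every arm in $J\cup\{i\}$ the quality of one fixed member of $J$. By (2),
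$$I\le t/c(D)+mt/c(2D/m)\le3t/c(D).$$

For $h\in J\cup\{i\}$, let $E_h$ be the event that $N_h\le t$ and that $h$ is the only arm of $J\cup\{i\}$ output in class $l$. These events are disjoint, and $P(E_i)\ge0.85$.

Let $\bar Q$ be as $Q$, with one difference. The arms of $J\cup\{i\}$, in the order in which they exceed $t$ pulls, switch to the qualities of $J$ taken in a uniformly random order. The last arm to exceed $t$ gets an arbitrary quality.

By symmetry, $Q(E_i)$ is the probability of $E_h$ when $h$ takes the role of $i$ and the roles of $J$ are shuffled among the other $m$ arms. That experiment has the same law as $\bar Q$ until $h$ exceeds $t$ pulls. So $Q(E_i)=\bar Q(E_h)$ for every $h$, and hence $Q(E_i)\le1/(m+1)$. Lemma 5.7 with $\lambda=\ln((m+1)/2)$ gives $n_i\gtrsim c(D)\ln(1+k)$. □

*Lemma 5.12:* Take distinct pairs of arms, each pair from two different classes, with every arm in at most two pairs. If their quality differences are $g_1\le g_2\le\cdots$, then $\mathbb ET\gtrsim\sum_kc(g_k)\ln(k/\delta)$.

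*Proof.* For each pair, let $\xi$ be the probability of outputting the true ranking with the two arms exchanged. These wrong outputs are distinct, so the $k$-th largest $\xi$ is at most $\delta/k$. By symmetry, $\xi$ is also the probability of the original ranking when the two qualities are exchanged.

For the pair $\{i,j\}$ with the $k$-th largest $\xi$, Lemma 5.7 with $\lambda=\ln(k/(2\delta))$ gives $n_i+n_j\gtrsim c(|\beta_i-\beta_j|)\ln(k/\delta)$. Sum over the pairs and apply the rearrangement inequality. □

### D. Optimality

*Theorem 5.4 (Minimax Cost):* With $\sigma=\Delta$, the expected cost of PGV on every $\Delta$-separated instance with $L$ classes is at most a universal constant times (1). With $\sigma=1$, the same holds with $\delta/\ln(e^2/\Delta)$ in place of $\delta$.

Conversely, let $L\ge2$, $K\ge2L$, $\lceil K/L\rceil\Delta\le\alpha$ and $L(\alpha+\Delta)\le3/4$. Then every admissible algorithm has expected cost at least a universal constant times (1) on some $\Delta$-separated instance with $L$ classes.

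*Proof.* For $i\in C_l$ we have $\Gamma_i\ge\Delta+\min\{m_l-\beta_i,\beta_i-u_l\}$. Separation therefore gives $\Gamma_{(j)}\ge\lceil j/(2L)\rceil\Delta$. Also $H\le\sum_ic(\Gamma_i)$. With $\sigma=\Delta$, the function $c(x)\ln(j\Lambda(x)/\delta)$ decreases for $x\ge\Delta$. So (7) is at most a constant times
$$L\sum_{k\le K/L}c(k\Delta)\ln(kL/\delta).\tag{10}$$
Summing the $k^{-2}$ and $k^{-1}$ parts separately shows that (10) has the order of (1). With $\sigma=1$, use $\Lambda\le\ln(e^2/\Delta)$.

For the converse, take Bernoulli arms with $m_1=7/8-\Delta$ and $m_{l+1}=m_l-\alpha-\Delta$. Give each class $\lfloor K/L\rfloor$ or $\lceil K/L\rceil$ arms. Place half of them, rounded up, at $m_l,m_l-\Delta,\dots$, and the others at $m_l-\alpha+\Delta,m_l-\alpha+2\Delta,\dots$. This instance is interior and $\Delta$-separated.

For $l<L$ and $k\le K/(2L)$, pair the $k$-th lowest arm of $C_l$ with the $k$-th highest of $C_{l+1}$. Their difference is $2k\Delta$, and their position in sorted order is $(k-1)(L-1)+l\ge kl$. Lemma 5.12 gives a lower bound of the order of (10) for some relabeling. □

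The last two conditions of the converse are, up to constant factors, necessary for such an instance to exist. If only $a_l,b_l\ge\Delta$ is assumed, the same proof with each half of a class placed at one point gives the minimax cost $\Theta(Kc(\Delta)\ln(K/\delta))$.

*Theorem 5.5 (Cost of Each Instance):* For every interior instance,
$$H\ln\frac1\delta+\frac{\Psi_\delta}\rho\ \lesssim\ \mathcal L(\nu)\ \lesssim\ \Psi_\delta+H\ln L.$$
In the lower bound, only the terms $G/k$ of (5) need to be divided by $\rho$. In particular, $\mathcal L(\nu)\asymp\Psi_\delta$ if $\delta\le1/L$ and $\rho=O(1)$.

*Proof.* The upper bound follows from Theorems 5.2 and 5.3. For the lower bound, Lemma 5.11 accounts for $\sum_i\chi_i$.

We first make an observation. Let $j\in S$, and suppose that each $i\in S$ has $f_i(\lambda_0c(d_i))\ge\kappa$ for some $d_i\le3\max\{x,|\beta_i-\beta_j|\}$. Then $n_i\gtrsim c(x_i)\ln(1/\delta)$ and $f_j(c(x))\ge\kappa/9$. Together with Lemma 5.10, this gives
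$$\sum_{i\in S}n_i\gtrsim V_\delta(S,\beta_j,x).\tag{11}$$

*Widths.* Let $|C_l|\ge2$ and $i\in C_l$. Move $i$ away from its farthest classmate by slightly more than $a_l+\min\{m_l-\beta_i,\beta_i-u_l\}$. This violates (i). So Lemma 5.8 and (11) yield both $V_\delta(C_l,m_l,a_l)$ and $V_\delta(C_l,u_l,a_l)$.

*Boundaries.* Fix $l<L$ and write $y_k=y_{l,k}$ and $z_k=z_{l,k}$. Let $W_k$ be the value of $f(c(y_k))$ for the $k$-th witness. Call $k$ *heavy* if $W_k\ge\kappa/(4B_1\rho k)$.

We claim that $\sum_kW_k\le\kappa$ over any initial segment with no heavy index. Intersect the segment with one band, and let $n$ be the last index of the intersection.

- If the indices vary by a factor of at most 2, then $\sum1/k\le2$. So the band contributes at most $\kappa/\rho$.
- If the margins do, then $z_k-z_n\le y_n$ and $c(y_n)\le4c(y_k)$. Lemma 5.9 gives $W_k\le4B_1W_n$. There are at most $n$ terms, so the band again contributes at most $\kappa/\rho$.

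This proves the claim. Lowering all witnesses to $m_{l+1}+\alpha$ violates (ii), so $\sum_kW_k\ge2\kappa$ by Lemma 5.8. Hence there is a first heavy index $k$. By Lemma 5.10,
$$\sum_{i\in C_l}n_i\gtrsim\frac{G(C_l,z_k,y_k)}{\rho k}.$$

Next fix $i\in C_{l+1}$. Lower the first $k-1$ witnesses to $z_k$, and raise $i$ to $z_k-\alpha$. This violates (ii). Each witness moves by less than its margin, so by the claim they contribute at most $\kappa$ in Lemma 5.8. Therefore $f_i(\lambda_0c(y_k+m_{l+1}-\beta_i))\ge\kappa$. Now (11) yields $V_\delta(C_{l+1},m_{l+1},y_k)$ for the same $k$.

Each $n_i$ has been used a bounded number of times, so the bounds can be added. □

*Corollary 5.1 (Full Ranking):* Let $\alpha=0$, and let $b_{(1)}\le\dots\le b_{(K-1)}$ be the sorted gaps between adjacent qualities. Every interior instance has
$$\mathcal L(\nu)\asymp\sum_{k=1}^{K-1}\Big(\frac1{b_{(k)}^2}+\frac1{\epsilon b_{(k)}}\Big)\ln\frac k\delta.$$

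*Proof.* For the lower bound, apply Lemma 5.12 to the adjacent pairs. For the upper bound, use (7) with $\sigma=b_{(1)}$, noting that $H=\sum_kc(b_{(k)})$ and $\Gamma_{(k)}\ge b_{(\lceil k/2\rceil)}$. If $\Gamma_{(k)}\le k^4\sigma$, then $\ln\Lambda(\Gamma_{(k)})\lesssim\ln(2k)$. Otherwise (2) gives $c(\Gamma_{(k)})\ln\Lambda(\Gamma_{(k)})\lesssim c(\sigma)/k^2$, which sums to $O(c(\sigma))$. □

## VI. Examples

We show that both ends of Theorem 5.5 are attained. Take $\delta=1/10$.

*The term $H\ln L$ is needed.* Let $\alpha=0$, and space the qualities of an interior instance evenly at distance $\Delta$. Then $\chi_i\lesssim c(\Delta)$, so $\Psi_\delta\asymp H\asymp Kc(\Delta)$. Corollary 5.1 gives $\mathcal L(\nu)\asymp H\ln L$.

*The factor $\rho$ is needed.* Let $h\ge3$, $n=2^{h+1}$, $\alpha=1/8$ and $\epsilon=n^{-2}$. The second class is one arm of quality $1/4$. The first class has $n$ arms. For $s=0,\dots,h-1$, exactly $2^s$ of them have quality $3/8+2^{-s}/n$, and the rest have quality $3/8$.

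Here $\rho\le h$ and $ky_{1,k}<2/n$. At least $n/2$ arms have quality $3/8$, so the terms $G/k$ give $\Psi_\delta\ge n^2/(4\epsilon)$.

Pulling a fresh uniformly random member of $\hat C_1$ each time simulates a single arm. On the target, its margin is $y=h/n^2$. In step 3 of Algorithm 2, test instead that this simulated arm is above $3/8+y/2$ and that the arm of $\hat C_2$ is below $1/4+y/2$, with unit weight at $r(y)$.

These two statements still imply (ii), because some arm is at least as good as the average. The proof of Theorem 5.2 then gives
$$\mathcal L(\nu)\lesssim\frac n\epsilon+c(y)\lesssim\frac{n^2}{h\epsilon}\lesssim\frac{\Psi_\delta}h\le\frac{\Psi_\delta}\rho.$$
So under strong privacy, pooling many weak witnesses can beat the witness search by an unbounded factor.

## VII. Conclusion

We determined the minimax cost of private adaptive ranking for every privacy budget. In the setting of [1], the cost is linear in the number of classes up to logarithmic factors, and only polylogarithmic in the number of arms. We also determined the cost of each interior instance up to constants, for full ranking and whenever $\delta\le1/L$ and $\rho$ is bounded. Outside these cases our instance-wise bounds differ by a factor of $O(\rho+\ln L/\ln(1/\delta))$, and an exact formula remains open. So does the question of how closely one algorithm, with no target instance, can approach $\Psi_\delta$ at moderate confidence.
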